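\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}

\begin{document}
\title{The Composite Iterate of the Spherical Triangle Algorithm:\\
Its Worst-Case Exponent in Every Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Spherical Triangle Algorithm (Spherical-TA) tests, to accuracy $\eps$,
whether the origin lies in the convex hull of a set $S$ of unit vectors in
$\RR^m$. It fetches $O(1/\eps^2)$ pivots from $S$. Aiming at $O(1/\eps)$,
Kalantari and Zhang proposed a \emph{composite iterate}, which stores its pivots
and fetches a new strict pivot only on reaching a witness for the stored ones.
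They left its worst-case complexity open. We determine the exponent for every
fixed $m\ge2$. In the worst case over all inputs and all admissible choices of
pivots, one composite iterate fetches $\eps^{-\beta_m+o(1)}$ pivots, where
\[
\beta_m=1\quad(m\le4),\qquad \beta_m=2-\frac{12}{3m+1}\quad(m\ge5).
\]
For $m\ge6$ this is also the worst-case exponent of the entire run. Thus storing
pivots saves a power of $1/\eps$ in every fixed dimension, with no assumption on
$S$, but from dimension five on it does not give $O(1/\eps)$. We also show that
a variant with equal weights and a slowly rising threshold fetches $O(1/\eps)$
pivots in every fixed dimension, using $O(1/\eps^3)$ steps on stored pivots.
\end{abstract}

\section{Introduction}

Let $S$ be a set of $n$ unit vectors in $\RR^m$. The \emph{Spherical Convex Hull
Membership} problem (Spherical-CHM) asks for a point of $conv(S)$ of norm at most
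$\eps$, or for a hyperplane separating $conv(S)$ from the origin. Kalantari and
Zhang \cite{KZ} showed that general convex hull membership reduces to this case,
and applied it to LP feasibility and to computing the vertices of a convex hull.
Their Spherical-TA specializes the Triangle Algorithm (TA) of \cite{K15}. It
repeatedly finds a \emph{pivot} $v\in S$ and moves to the point nearest the
origin on the segment joining the iterate to $v$. This is also the step of
Gilbert's algorithm \cite{Gil} and of the Frank-Wolfe method, but the TA may use
any pivot; see \cite{FGS} for a comparison. It stops within $O(1/\eps^2)$
iterations, and this is tight already for three points in the plane \cite{K26}.

A step costs $O(m)$ operations, whereas fetching a pivot from $S$ may cost
$O(mn)$. It is therefore natural to reuse pivots. In \cite{KZ} the number of
iterations is shown to be $O(1/\eps)$ if every iterate has a sufficiently distant
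pivot, a condition called the \emph{$\eps$-property}. At an iterate without this
property, the authors run the TA on a small working set, and enlarge that set by
a strict pivot whenever the restricted problem ends with a witness. They call
this a \emph{composite iterate} and pose its worst-case complexity as an open
problem. They expect the overall count to remain $O(1/\eps)$ when the points are
well separated, and they ask for difficult examples.

Earlier work does not answer this question. The lazy conditional gradient methods
of Braun, Pokutta and Zink \cite{BPZ} also consult stored vertices first, but
their analysis bounds oracle calls by the total number of iterations. Linear
rates for away-step and corrective methods \cite{LJ,PRS} depend on condition
measures of $S$, which are not bounded in terms of $m$. Pang \cite{Pang} obtains
a linear rate for a corrective von Neumann algorithm in the plane. Kalantari's
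recent study \cite{K26} includes a Spherical-TA with remembered pivots, whose
unconditional bound is again $O(1/\eps^2)$. Its faster hybrid relies on
Mirror-Prox and uses inner products with all of $S$. Cutting-plane methods
\cite{Vai} need only logarithmically many oracle calls in fixed dimension, but
their steps are of a different kind. We know of no unconditional bound below
$O(1/\eps^2)$ for the composite iterate.

This article has three results, all for fixed $m$. Throughout, the quantity
counted is the number of pivots fetched from $S$. First, a composite iterate
fetches at most $\eps^{-\beta_m-o(1)}$ pivots on every input and under every
pivot rule, where
\begin{equation}\label{beta}
\beta_m=1\quad(2\le m\le4),\qquad \beta_m=2-\frac{12}{3m+1}\quad(m\ge5).
\end{equation}
For $m=5,6,7,8$ the values are $5/4$, $26/19$, $16/11$, $38/25$. Second, this
exponent is attained. For $m\ge6$ these two results also determine the exponent
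of the whole algorithm. Third, a change in the inner step gives $O(1/\eps)$
fetches without the $\eps$-property.

The lower bound chooses pivots adversarially, both in $S$ and in the working set,
as the algorithm permits. It makes no claim about a particular rule such as the
deepest pivot. Its instances contain points that are very close together, so it
does not conflict with the expectation of \cite{KZ} for separated points.

The upper bound rests on the fact that the TA never removes weight from an
individual pivot. Every past pivot keeps a share of the iterate, and the iterate
is short. This limits the total slack of the stored pivots, and also the distance
that the witnesses can travel in each direction. A packing argument converts
these two limits into (\ref{beta}). For the lower bound, we turn the zigzag
between nearly opposite pivots into a device that carries the iterate along a
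prescribed route.

Section 2 reviews the algorithm and states the main theorem. Section 3 contains
the packing argument, Section 4 the upper bound, and Section 5 the difficult
instances. Section 6 gives the $O(1/\eps)$ variant. We end with some remarks.

\section{A Summary of Spherical-TA and the Composite Iterate}

Norms are Euclidean unless indicated, and $0<\eps\le1/2$. Given an iterate
$p\ne0$, a point $v$ is a \emph{pivot} if $\|p-v\|\ge\|v\|$, that is, if
$v^Tp\le\|p\|^2/2$. It is a \emph{strict pivot} if $v^Tp\le0$. A point
$p\in conv(W)$ is a \emph{witness for $W$} if $W$ contains no pivot:
\begin{equation}\label{wit}
w^Tp>\tfrac12\|p\|^2\qquad\text{for all }w\in conv(W).
\end{equation}
A \emph{step} with pivot $v$ replaces $p$ by $Nearest(0;pv)$, the point of the
segment $pv$ closest to the origin. If $S$ contains no strict pivot, then $p$ is
the normal of a separating hyperplane. The strategy of \cite[Section 5]{KZ} is as
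follows.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1: Spherical-TA with composite iterates.}
Start at a point $p\in S$. Stop as soon as $\|p\|\le\eps$.

\smallskip
\textbf{Step 1.} If $S$ has a pivot $v$ with $\|p-v\|^2\ge1+\eps$ (the
$\eps$-property), fetch one, step with it, and repeat Step 1. Otherwise begin a
composite iterate: set $p_0=p$ and $W=\{p_0\}$.

\smallskip
\textbf{Step 2.} Fetch a strict pivot from $S$ and add it to $W$. If there is
none, stop.

\smallskip
\textbf{Step 3.} While $W$ contains a pivot, step with any such pivot. As soon as
$\|p\|^2\le\|p_0\|^2-(0.4\eps)^2$, end the composite iterate and go to Step 1. If
instead $p$ becomes a witness for $W$, go to Step 2.}}
\medskip

\begin{thm}\label{main}
Fix $m\ge2$ and $\zeta>0$.

(i) {\rm(Upper Bound)} For every Spherical-CHM in $\RR^m$ and every choice of
pivots, each composite iterate fetches $O(\eps^{-\beta_m-\zeta})$ pivots. The
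entire run of Algorithm 1 fetches $O(\eps^{-\max\{\beta_m,4/3\}-\zeta})$ pivots.

(ii) {\rm(Lower Bound)} For every sufficiently small $\eps$ there are a
Spherical-CHM in $\RR^m$ with $0\in conv(S)$, and a run of Algorithm 1 on it, in
which one composite iterate fetches $\Omega(\eps^{-\beta_m})$ pivots.

The constants depend only on $m$ and $\zeta$.
\end{thm}

\begin{remark}
We use the witness test (\ref{wit}), as defined in \cite{K15,KZ}. If Step 3
returned to $S$ as soon as $W$ had no \emph{strict} pivot, nothing would be
gained even in the plane. Take each new pivot orthogonal to the iterate, on
alternating sides. The turning angles decrease, so no old pivot is ever strict
again, and each fetch increases $\|p\|^{-2}$ by exactly one.
\end{remark}

We record the properties of a single step. Part (c) is the progress estimate of
\cite{KZ}.

\begin{lemma}\label{step}
Let $0<\|p\|\le1$, let $v$ be a unit pivot, and suppose
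$p'=Nearest(0;pv)=(1-\alpha)p+\alpha v$ is nonzero. Put $y=p/\|p\|^2$,
$y'=p'/\|p'\|^2$ and $\tau=v^Ty\le1/2$.

(a) $\alpha\le2\ln(\|p\|^2/\|p'\|^2)$. If $v$ is strict, then
$\alpha\ge\|p\|^2/4$.

(b) $v^Ty'=1$, and
$\|y'-y\|^2=\|y'\|^2-\|y\|^2=(1-\tau)^2/(1-\tau^2/\|y\|^2)\ge1/4$.

(c) If $\|p-v\|^2\ge1+\eps$, then $\|p'\|^2\le\|p\|^2-(0.4\eps)^2$.
\end{lemma}

\begin{proof}
Let $d=\|p-v\|\le2$. Then $\alpha=(\|p\|^2-v^Tp)/d^2\in(0,1)$ and
\[
\|p'\|^2=\|p\|^2-\alpha(\|p\|^2-v^Tp)\le(1-\alpha/2)\|p\|^2,
\]
which gives (a). From $v^Tp'=p^Tp'=\|p'\|^2$ we get $v^Ty'=1$ and $y'-y\perp y$.
So $y'-y$ is parallel to the component of $v$ orthogonal to $y$, and
$v^T(y'-y)=1-\tau$. This gives (b). Finally,
$\|p-p'\|=(d^2-1+\|p\|^2)/(2d)\ge\eps/(2\sqrt{1+\eps})\ge0.4\eps$, which gives
(c).
\end{proof}

We will need one theorem from the literature. It is proved in \cite{DDDL} for
curves that need not be continuous, and so it applies to finite sequences.

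\begin{thm}\label{sc}
{\rm(Self-Contracted Sequences) \cite{DDDL}} For each $m$ there is an integer
$K_m\ge1$ with the following property. If $x_1,\dots,x_N\in\RR^m$ satisfy
$\|x_j-x_l\|\le\|x_i-x_l\|$ for all $i\le j\le l$, then
$\sum_l\|x_{l+1}-x_l\|\le K_m\,{\rm diam}\{x_1,\dots,x_N\}$. \qed
\end{thm}

\section{Peeling Sequences and Their Length}

A fetched pivot separates the current witness from all later ones by a definite
margin. This section bounds the length of sequences with that property.

\begin{definition}
Points $x_1,\dots,x_N\in\RR^D$ form a \emph{peeling sequence} if there are
$g_l\in[-1,1]^D$ with $g_l^T(x_j-x_l)\ge1$ for all $l<j$. The sequence has
\emph{sides} $1\le\sigma_1\le\dots\le\sigma_D$ if $|x_{l,e}|\le\sigma_e$ for all
$l$ and $e$.
\end{definition}

In this section $\lessapprox$ hides a constant and a power of $\log(2\sigma_D)$,
both depending only on $D$.

At the cost of such a factor we may assume
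\begin{equation}\label{pos}
g_l\in[1/2,1]^D\quad\text{for all }l.
\end{equation}
To see this, raise every $|g_{l,e}|$ that is below $1/(4D\sigma_D)$ to that
value. This changes $g_l^T(x_j-x_l)$ by at most $1/2$. Pass to a subsequence on
which, for each $e$, the entries $g_{l,e}$ have one sign and have size in
$[\omega_e/2,\omega_e]$, where $\omega_e\le1$ is a power of two. Divide $g_{l,e}$
by $\pm\omega_e$ and multiply $x_{l,e}$ by $\pm2\omega_e$. No coordinate, and no
difference of coordinates, is more than doubled.

The first lemma is a weighted form of a standard estimate. Its proof adapts
Dudley's device of packing the sums of points and normals \cite{Dud}. For a
related planar argument using area and perimeter, see \cite{BMV}.

\begin{lemma}\label{pack}
Every peeling sequence satisfies
$N\lessapprox\sigma_D\prod_{e<D}\sqrt{\sigma_e}$.
\end{lemma}

\begin{proof}
Assume (\ref{pos}). Put $Q(x)=\frac12\sum_ex_e^2/\sigma_e$,
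$f_j(\xi)=\xi^Tx_j+Q(x_j)$ and $F_l=\min_{j\ge l}f_j$. The functions $F_l$
increase with $l$, and $|F_l|=O(\sigma_D)$ on $[-4,4]^D$. This cube contains
\[
Z_l=\Big\{\lambda g_l-\nabla Q(x_l)+\eta:\ 1\le\lambda\le2,\
\sum_e\sigma_e\eta_e^2\le1\Big\}.
\]
For $\xi\in Z_l$, $j>l$ and $\Delta=x_j-x_l$,
\[
f_j(\xi)-f_l(\xi)=\lambda g_l^T\Delta+\eta^T\Delta+Q(\Delta)
\ge1-\tfrac12\sum_e\sigma_e\eta_e^2\ge\tfrac12 .
\]
Hence $F_{l+1}\ge F_l+1/2$ on $Z_l$. After multiplying coordinate $e$ by
$\sqrt{\sigma_e}$, the set $Z_l$ contains a cylinder of radius one and length
$\sqrt{\sigma_D}/2$. Its original volume is therefore
$\Omega(\prod_{e<D}\sigma_e^{-1/2})$. Integrating $F_N-F_1$ over the cube
finishes the proof.
\end{proof}

The second lemma shows that a long peeling sequence must travel far, even when
motion in the first coordinate is not charged.

\begin{lemma}\label{travel}
Let $D\ge2$ and $V=\sum_l\sum_{e\ge2}|x_{l+1,e}-x_{l,e}|$. Every peeling sequence
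satisfies
\[
N^2\lessapprox(V+\sigma_D)\,\Pi,\qquad
\Pi=\sigma_D\prod_{2\le e<D}\sqrt{\sigma_e}.
\]
\end{lemma}

\begin{proof}
Assume (\ref{pos}), and reverse the order of the sequence. For
$\xi=(\xi_2,\dots,\xi_D)$ put $a_i(\xi)=-(1,\xi)^Tx_i$, and write
$g_i=g_{i,1}(1,\xi^i)$. Then $\|\xi^i\|_\infty\le2$ and
\begin{equation}\label{rise}
a_i(\xi^i)\ge a_j(\xi^i)+1\qquad(j<i).
\end{equation}
Let $M=D\sigma_D$. Place the affine functions $\pm2M\xi_e-8M$ in front of $a_1$,
with nonpositive indices. Inequality (\ref{rise}) still holds for $i\ge1$. For
such $i$ define the \emph{cell}
\[
C_i=\{\xi:\ a_i(\xi)\ge a_j(\xi)\text{ for all }j<i\}.
\]
It lies in $[-9,9]^{D-1}$ and contains the ball of radius $1/(3M)$ about $\xi^i$.
Let $\theta$ be the power of two with $\theta/2<{\rm diam}\,C_i\le\theta$.

Fix $i$, let $o$ be the centroid of $C_i$, and put $\kappa=1/D$. For $j<i$ let
$f_j=a_i-a_j$ and $d_j=\max_{C_i}f_j\ge1$. By Minkowski's centroid inequality, a
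nonnegative affine function on a convex body in $\RR^{D-1}$ is at least $1/D$
times its maximum at the centroid. So $f_j(o)\ge\kappa d_j$. Call $j$
\emph{steep} for $i$ if $\|\nabla f_j\|\ge\kappa d_j/(2\theta)$. If $j$ is not
steep, then $f_j\ge\kappa/2$ on $C_i$. Consequently some steep $f_j$ vanishes at
each boundary point of $C_i$. Let $h\ge1$ be the power of two with
\[
h\le\min\{d_j:\ j\text{ steep}\}<2h.
\]
The pairs $(\theta,h)$ divide the indices into $O(\log^2M)$ classes. Fix a class,
of size $N'\ge1$. It suffices to prove
\begin{equation}\label{two}
N'\theta\lessapprox\Pi\qquad\text{and}\qquad N'=O((V+M)\theta),
\end{equation}
since the product of these bounds is the assertion.

\emph{Wide cells are few.} On $(\xi^i+C_i)/2$ we have $a_i\ge a_j+1/2$ for all
$j<i$. This set has extent $\Omega(\theta)$ in some coordinate. By averaging,
some hyperplane $\xi_e=w$ with $|w|\le9$ meets $\Omega(N'\theta)$ of these sets.
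For the corresponding indices, replace the two coordinates $x_{i,1},x_{i,e}$ by
the single coordinate $x_{i,1}+wx_{i,e}$, and multiply all coordinates by $18$.
In the original order, the resulting points form a peeling sequence in
$\RR^{D-1}$ with sides $O(\sigma_2),\dots,O(\sigma_D)$. Lemma \ref{pack} gives
the first bound in (\ref{two}).

\emph{Narrow cells force travel.} Put $r=\kappa h/(4\theta)$. If $i$ is in the
class and $j$ is steep for $i$, then
\begin{equation}\label{steep}
2r\le\|\nabla a_i-\nabla a_j\|\le3M .
\end{equation}
The gradients $\nabla a_1,\dots,\nabla a_N$ trace a path of length at most $V$.
So the positive indices split into at most $1+V/r\le(V+2M)/r$ intervals, on each
of which the gradients have diameter at most $r$. We claim that each interval $I$
contains at most $8h/\kappa$ members of the class. This gives the second bound in
(\ref{two}).

Subtract one linear function from all the $a_j$, so that $\|\nabla a_j\|\le r$ for
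$j\in I$. The cells do not change. Let $\phi_i=\max_{j\le i}a_j$, and let $\psi$
be the maximum of the functions preceding $I$. Take a class member $i\in I$ and
put $\mu_i=\min_{C_i}a_i$. The function $a_i$ varies by at most
$r\theta=\kappa h/4$ on $C_i$. By (\ref{steep}), all steep indices precede $I$.
We show that
\begin{equation}\label{three}
\inf\phi_i=\mu_i,\qquad \inf\psi\ge\mu_i-2h,\qquad
\inf\phi_{i-1}\le\mu_i-\kappa/4 .
\end{equation}

Let $\xi\notin C_i$, and let $\xi'$ be the point where the segment from $o$ to
$\xi$ leaves $C_i$. Some steep $j$ has $a_j(\xi')=a_i(\xi')\ge\mu_i$, while
$a_j(o)\le a_i(o)-\kappa h<\mu_i$. So $a_j$ increases along the segment, and
$\psi(\xi)\ge a_j(\xi)\ge\mu_i$. On $C_i$ we have $\phi_i=a_i$, and the steep
index with least $d_j$ gives $\psi\ge a_i-2h$. This proves the first two
statements.

For the third, let $\xi$ minimize $a_i$ on $C_i$ and put $\xi'=\xi+(o-\xi)/h$.
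Then $a_i(\xi')\le\mu_i+\kappa/4$. Also $f_j(\xi')\ge f_j(o)/h\ge\kappa$ for
steep $j$, and $f_j(\xi')\ge\kappa/2$ for the other $j$. Hence
$\phi_{i-1}(\xi')\le\mu_i-\kappa/4$.

By (\ref{three}), each class member in $I$ raises the infimum of the envelope by
at least $\kappa/4$. After the last of them, that infimum is at most
$\inf\psi+2h$. The claim follows.
\end{proof}

\section{The Composite Iterate and its Complexity}

By embedding the problem in $\RR^4$ if necessary, we assume $m\ge4$ in this
section.

\begin{definition}
Let $0<\delta\le1$. A \emph{phase} at scale $\delta$ is a stretch of Steps 2 and
3, from one fetch to a later one, in which $W$ only grows, all steps use unit
pivots, and $0.9\delta\le\|p\|\le\delta$. Its \emph{weight} $A$ is the sum of its
step sizes $\alpha$.
\end{definition}

By Lemma \ref{step}(a), $A\le4\ln(1/0.9)<1/2$. Let $p_1,\dots,p_N$ be the
witnesses at which the strict pivots $v_1,\dots,v_N$ of the phase are fetched.
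Put $u_l=p_l/\|p_l\|$, and let $A_{ij}$ be the weight of the steps between $p_i$
and $p_j$. By (\ref{wit}),
\begin{equation}\label{margin}
v_l^Tu_l\le0,\qquad w^Tu_l\ge0.45\delta\quad
\text{for every pivot or iterate $w$ that occurs before $p_l$.}
\end{equation}
The first step after $p_l$ must use $v_l$, and its size is at least $\delta^2/5$.
Therefore
\begin{equation}\label{basic}
j-i\le5A_{ij}/\delta^2,\qquad \|u_i-u_j\|\ge0.45\delta\qquad(i<j).
\end{equation}

Let $P_l$ be $p_l$ divided by the product of the numbers $1-\alpha$ over the
preceding steps of the phase. This product lies in $[1/2,1]$. If the steps
between $p_i$ and $p_j$ have pivots $w_t$ and sizes $\alpha_t$, then
\begin{equation}\label{sum}
P_j-P_i=\sum_t\nu_tw_t,\qquad \alpha_t\le\nu_t\le2\alpha_t .
\end{equation}

\begin{lemma}\label{budget}
For $i\le j\le l$,
\begin{gather}
0\le(P_j-P_i)^Tu_l\le\delta\,(4A_{ij}+\|u_i-u_l\|^2),\label{bud}\\
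\|u_j-u_l\|^2\le\|u_i-u_l\|^2+2A_{ij}.\label{asc}
\end{gather}
\end{lemma}

\begin{proof}
The first inequality follows from (\ref{margin}) and (\ref{sum}). Since
$\|p_j\|\le\|p_i\|$, we have
$\|P_j\|\le\|P_i\|/(1-A_{ij})\le\|P_i\|+4\delta A_{ij}$. Also
$P_i^Tu_l=\|P_i\|(1-\|u_i-u_l\|^2/2)$ and $\|P_i\|\le2\delta$. These give the
second inequality. Finally, $P_j^Tu_l\ge P_i^Tu_l\ge0$ implies
$u_j^Tu_l\ge(1-A_{ij})u_i^Tu_l$, and this gives (\ref{asc}).
\end{proof}

Call an interval of indices $[i,j]$ an \emph{$r$-window} if $A_{ij}\le r^2$ and
$u_i,\dots,u_j$ have diameter at most $r$. We first bound windows that lie close
to a hyperplane through the origin.

\begin{lemma}\label{core}
Consider an $r$-window with $0.4\delta\le r\le2$. Suppose that some unit vector
$w$ satisfies $|w^Tu_l|\le C_0\delta$ throughout the window. Then the window has
at most $C(r/\delta)^{\beta_m}\log^C(2/\delta)$ indices, where $C$ depends only
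on $m$ and $C_0$.
\end{lemma}

\begin{proof}
Renumber the window as $1,\dots,N$ and put $B=(r/\delta)^2$. By (\ref{basic}),
$N=O(B)$, so we may assume that $\delta$ is small. Here $\lessapprox$ hides a
constant and a power of $\log(2/\delta)$.

Take $u_N$ as the last coordinate vector and write
\[
P_l=h_l\,U_l,\qquad U_l=(\delta X_l,1),\qquad X_l\in\RR^{m-1}.
\]
By (\ref{margin}), $0.45\delta\le h_l\le2\delta$ and $1\le\|U_l\|\le3$. Also
$X_N=0$ and $\|X_l\|=O(\sqrt B)$. The last coordinate of $w$ is $O(\delta)$, so
all $X_l$ lie within $O(1)$ of a hyperplane through the origin.

Let $\ell_l(X)=v_l^T(X,1/\delta)$ and $g_l=\nabla\ell_l$. Then $\|g_l\|\le1$ and
\begin{equation}\label{sep}
\ell_l(X_l)\le0,\qquad \ell_l(X_j)\ge0.45\quad(j>l).
\end{equation}

Fix $j$. By (\ref{bud}), the sequence $P_l^TU_j$, $l\le j$, is nondecreasing and
grows by $O(\delta r^2)$ in total. By (\ref{sum}), its $l$-th increment is at
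least $(\delta^2/5)v_l^TU_j=(\delta^3/5)\ell_l(X_j)$. Hence
$\sum_{l<j}\ell_l(X_j)=O(B)$. Since $|g_l^TX_j|\le\ell_l(X_j)+\ell_l(X_N)$ for
$l<j$, we obtain the first of the bounds
\begin{equation}\label{limits}
\sum_{l<j}|g_l^TX_j|=O(B),\qquad
\sum_{l<j}|(X_{l+1}-X_l)^TX_j|=O(B),\qquad
\sum_{l<N}\|X_{l+1}-X_l\|=O(B).
\end{equation}
For the second, write $1+\delta^2X_l^TX_j=P_l^TU_j/P_l^TU_N$. The numerator and
denominator are of order $\delta$ and have variation $O(\delta r^2)$, so the
quotient has variation $O(r^2)$. The third follows from
$\sum_l\|P_{l+1}-P_l\|\le2r^2$.

Let $G_j$ be the convex hull of the unit ball and the points $\pm X_l$, $l\ge j$.
These bodies decrease with $j$. Split the window into $O(\log(2/\delta))$
intervals on which their volume changes by a factor of at most two. Let $[a,b]$
be one of these, and put $N'=b-a$. It suffices to bound $N'$, and we may assume
$N'\ge1$.

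The symmetric bodies $G_b\subset G_a$ have comparable volumes, so
$G_a\subset O(1)G_b$. Put $D=m-2$. Use as coordinates the axes of the largest
ellipsoid in $G_b$, with semi-axes $\rho_0\le\dots\le\rho_D$. By John's theorem,
$\rho_0\ge1/\sqrt m$ and $|X_{l,e}|=O(\rho_e)$ for $l\ge a$. The hypothesis on
$w$ gives $\rho_0=O(1)$.

The functions $Y\mapsto\sum_{l<b}|g_l^TY|$ and
$Y\mapsto\sum_{l<b}|(X_{l+1}-X_l)^TY|$ are convex. By (\ref{limits}) and
$N=O(B)$, they are $O(B)$ on the points generating $G_b$, and hence on $G_b$.
Evaluating at the ends of the axes gives
\begin{equation}\label{axes}
\sum_{l<b}\rho_e|g_{l,e}|=O(B),\qquad
\sum_{l<b}\rho_e|X_{l+1,e}-X_{l,e}|=O(B).
\end{equation}

By the first of these bounds, there is $H=O(B/N')$, $H\ge1$, such that at least
half of the indices in $[a,b)$ satisfy $\rho_e|g_{l,e}|\le H$ for all $e$. Among
them keep a constant fraction whose coordinates $X_{l,0}$ lie in an interval of
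length $0.2$. Delete coordinate $0$. Multiply $X_{l,e}$ by $4\min\{1,H/\rho_e\}$
and $g_{l,e}$ by $\max\{1,\rho_e/H\}$. By (\ref{sep}), the result is a peeling
sequence in $\RR^D$ of length $\Omega(N')$. Its sides $\sigma_e$ are a constant
times $\min\{\rho_e,H\}$. The second bound in (\ref{axes}), together with
$\sigma_D=O(\sqrt B)$, gives $V+\sigma_D=O(B/\sigma_2)$.

If $m=4$, then $D=2$ and Lemma \ref{travel} gives $N'^2\lessapprox B$, as
required. If $m\ge5$, Lemmas \ref{pack} and \ref{travel} give
\[
N'\lessapprox\sigma_2\,H^{(D-1)/2},\qquad
N'^2\lessapprox B\,\sigma_2^{-1/2}H^{(D-1)/2}.
\]
Multiplying the first by the square of the second yields
$N'^5\lessapprox B^2(B/N')^{3(D-1)/2}$. Thus
$N'\lessapprox B^{(3D+1)/(3D+7)}=B^{\beta_m/2}$.
\end{proof}

We now remove the hypothesis on $w$. If a window has gathered enough weight, one
of its pivots serves as $w$; here it matters that the pivots have unit length.
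Until then the window is almost self-contracted.

\begin{prop}\label{phase}
Fix $\beta\in[\beta_m,2]$ and $\zeta>0$. A phase at scale $\delta$ with weight
$A>0$ has at most $1+O(\delta^{-\beta-\zeta}A^{\beta-1})$ fetches.
\end{prop}

\begin{proof}
Choose an integer $L\ge2$ with $3K_m\le L^{\zeta/2}$. We claim that there is
$\eta\in(0,L^{-2}]$, depending only on $m$ and $L$, such that every $r$-window of
weight at most $\eta r^2$ splits into at most $3K_mL$ intervals that are
$(r/L)$-windows.

Split greedily, starting a new interval at the first point farther than $r/(2L)$
from the first point of the current interval. Suppose that, for arbitrarily small
$\eta$, this can produce more than $3K_mL$ intervals. Take the first $3K_mL+1$
starting points, translate and scale so that $r=1$, and pass to a limit. By
(\ref{asc}) the limit is self-contracted. It has diameter at most $1$ and length
at least $3K_m/2$, contrary to Theorem \ref{sc}. This proves the claim.

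The \emph{head} of an $r$-window is its longest initial interval of weight at
most $\eta r^2$. The rest is its \emph{tail}. Suppose that the tail is nonempty,
and let $i$ and $j$ be the first indices of the window and of the tail. Then
$A_{ij}>\eta r^2$. By (\ref{sum}) and (\ref{bud}), the average
$\bar w=\sum\nu_tw_t/\sum\nu_t$ satisfies $\bar w^Tu_l\le5\delta/\eta$ for all
$l$ in the tail. By Carath\'eodory's theorem, $\bar w$ is a convex combination of
the $w_t$ in which some pivot $w$ has coefficient at least $1/(m+1)$. All
$w_t^Tu_l$ are positive, so
\[
0<w^Tu_l\le5(m+1)\delta/\eta\qquad\text{for all $l$ in the tail.}
\]
Thus Lemma \ref{core} applies to the tail when $r\ge0.4\delta$.

The whole phase is a $2$-window. Remove its tail, split its head by the claim,
and repeat on the pieces. The generation of radius $r=2L^{-s}$ has at most
$(3K_mL)^s\le(2/r)^{1+\zeta/2}$ windows. At most $A/(\eta r^2)$ of them have a
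tail. Use the inequality $\min\{x,y\}\le x^{2-\beta}y^{\beta-1}$. For
$r\ge0.4\delta$, the number of indices in the tails of one generation is then, up
to logarithmic factors, at most
\[
\delta^{-\zeta/2}\,r^{-(2-\beta)}\,(A/r^2)^{\beta-1}(r/\delta)^\beta
=\delta^{-\beta-\zeta/2}A^{\beta-1}.
\]
Stop at the first generation with $r<0.4\delta$. By (\ref{basic}) its windows are
single indices, and their number is at most
\[
\min\{O(\delta^{-1-\zeta/2}),\,1+5A/\delta^2\}
\le1+O(\delta^{-\beta-\zeta/2}A^{\beta-1}).
\]
There are $O(\log(2/\delta))$ generations, and the remaining factor
$\delta^{-\zeta/2}$ absorbs all logarithms.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Consider a composite iterate with $\delta=\|p_0\|>\eps$. Until it ends,
$\|p\|^2>\delta^2-0.16\eps^2>0.84\delta^2$. A step with the pivot $p_0$ would end
it, because then $\|(p+p_0)/2\|^2\le0.75\delta^2$. So its fetches form one phase
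at scale $\delta$. By Lemma \ref{step}(a), $A\le\eps^2/\delta^2$. Proposition
\ref{phase} with $\beta=\beta_m$ proves the first assertion.

Call a step taken in Step 1, or a whole composite iterate, an \emph{outer
iteration}. By Lemma \ref{step}, each outer iteration except the last raises
$\|p\|^{-2}$ by at least $1/4$ and lowers $\|p\|^2$ by at least $0.16\eps^2$.
Applying the first fact while $\|p\|^2\ge\eps$ and the second afterwards, we see
that there are $O(1/\eps)$ outer iterations. Moreover, $O(\delta^2/\eps^2)$ of
them begin with $\|p\|\in(\delta/2,\delta]$. Take $\beta=\max\{\beta_m,4/3\}$ and
sum over the powers of two $\delta\in[\eps,1]$. Up to a constant factor, the
number of fetches is at most
\[
\frac1\eps+\sum_\delta\frac{\delta^2}{\eps^2}\,\delta^{-\beta-\zeta}
\Big(\frac{\eps^2}{\delta^2}\Big)^{\beta-1}
=\frac1\eps+\eps^{2\beta-4}\sum_\delta\delta^{4-3\beta-\zeta}
=O(\eps^{-\beta-\zeta}).\qedhere
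\]
\end{proof}

\section{Difficult Problems for the Composite Iterate}

Let $m\ge5$, $k=m-3$ and $D=k+1$. Smaller dimensions are treated at the end of
the section. We first plan a route in $\RR^D$, and then make the algorithm follow
it. Layered tours of a convex surface also occur in the lower bound of
\cite{BMV2} for online gradient descent with projections.

\subsection{The route}

Write points of $\RR^D$ as $x=(z,t)$ with $z\in\RR^k$. For a large integer $b$
put
\[
b_1=b_2=b^2,\quad b_e=b^3\ \ (3\le e\le k),\qquad
\rho_e=2kb_e^2\ \ (e\le k),\quad\rho_D=T=4kb^6 .
\]
Let $|x|_\rho=\sum_e\rho_e|x_e|$. This norm will measure the number of steps
needed to travel.

\begin{lemma}\label{route}
There are affine functions $a_0\equiv-T+4D,\ a_1,\dots,a_N$ on $\RR^k$ and points
$x^l=(z^l,t^l)$, $1\le l\le N$, such that $\|\nabla a_l\|\le1$,
$|x^l_e|\le\rho_e$, and
\[
t^l=\max_{j<l}a_j(z^l),\qquad a_l(z^l)=t^l+2,\qquad
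N=\Theta(b^{3k+4}),\qquad\sum_l|x^{l+1}-x^l|_\rho=O(NT).
\]
\end{lemma}

\begin{proof}
For $1\le j\le b^2/2$, mark $j$ equally spaced points, starting at angle zero, on
the circle of radius $2j$ about the origin of the plane. A \emph{site} is a
vector $u\in\RR^k$ such that $(u_1,u_2)$ is marked and $u_3,\dots,u_k$ are even
integers in $[0,b^3]$. There are $M=\Theta(b^{3k-2})$ sites, at mutual distances
at least $2$. Put $z(u)_e=2kb_eu_e$, and let $\varphi$ be the quadratic form with
$\varphi(z(u))=\|u\|^2$. At each site $\|\nabla\varphi\|\le1$. The tangent
function of $\varphi$ at $z(u)$ takes the value $\|u'\|^2-\|u-u'\|^2$ at $z(u')$.

Order the sites as follows. For fixed $u_3,\dots,u_k$, go around the circles one
after another. Let $(u_3,\dots,u_k)$ run through its grid, changing one
coordinate by $2$ each time. Consider the resulting tour of the points
$(z(u),\|u\|^2)$. One family of circles has $\Theta(b^4)$ sites. Along it,
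including the return to the first circle, both $(u_1,u_2)$ and $\|u\|^2$ have
total variation $O(b^4)$. Each unit of this variation has $|\cdot|_\rho$-length
$O(T)$. A move in the grid has length $O(b^9)=O(Tb^3)$. So the whole tour has
length $O(MT)$.

Make $b^6$ passes through the sites, alternately forward and backward. Let $F$
denote the maximum of the functions defined so far. In pass $j$, at site $u$,
repeat the following as long as $F(z(u))<\|u\|^2+2j$: record the point
$(z(u),F(z(u)))$, and add the affine function with gradient $\nabla\varphi(z(u))$
and value $F(z(u))+2$ at $z(u)$.

A function added at $u$ in pass $j$ is below $\|u\|^2+2j+2$ at $z(u)$. At every
other site $u'$ it is below $\|u'\|^2+2j-2$. Hence each visit records at least
one point. A visit in the first pass records $O(T)$ points and contributes length
$O(T^2)$. A visit in pass $j\ge2$ records exactly one point, whose height is
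within $2$ of $\|u\|^2+2j$. So each later pass has length $O(MT)$. Altogether
$N=\Theta(MT)$ and the length is $O(MT^2)$. All recorded heights lie in $[-T,T]$.
\end{proof}

\subsection{Steps in a chart}

Let $R\ge\Lambda b^{(3k+10)/2}$, where $\Lambda$ is a large constant. In this
section $o(1)$ denotes a quantity that tends to zero, uniformly over the run, as
$\min\{b,\Lambda\}\to\infty$. In particular $T^2$ and $NT$ are $o(R^2)$.

Write $y=p/\|p\|^2=\lambda(q,R)$ with $\lambda>0$ and
$q=(s,x)\in\RR\times\RR^D$. To an affine function $\ell(q)$ associate the unit
vector $v_\ell$ in the direction $(\nabla\ell,\ell(0)/R)$. All our functions will
have $\|\nabla\ell\|=1+o(1)$ and $\ell(0)=O(T)$. We will maintain
\begin{equation}\label{inv}
\|q\|=O(T),\qquad\|y\|^2=(1+o(1))R^2 .
\end{equation}
Then $v_\ell^Ty=(1+o(1))\ell(q)$. So $\ell$, identified with $v_\ell$, is a
strict pivot if $\ell(q)\le0$, is a pivot if $\ell(q)\le0.45$, and is not a pivot
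if $\ell(q)\ge0.55$.

After a step with $\ell$, the new vector $y'$ is a positive combination of $y$
and $v_\ell$. By Lemma \ref{step}(b),
\begin{equation}\label{move}
q'=q+\nu\Big(\nabla\ell-\frac{\ell(0)}{R^2}\,q\Big),\qquad
\ell(q')=1+o(1),\qquad\nu=(1+o(1))(1-\ell(q)),
\end{equation}
and $\|y\|^2$ increases by $O(\nu^2)$. When $\ell(q)=O(1)$, the step is therefore
the orthogonal projection onto $\{\ell=1\}$, up to an error $o(1)$.

Put $c=1/(100\sqrt D)$. We use three kinds of functions:
\begin{align*}
\text{belts:}\quad&\ell_{e,\pm}=0.6+s\pm c\,x_e/\rho_e\quad(1\le e\le D),
\qquad\ell_*=0.6-s;\\
\text{walls:}\quad&1+x_e+\rho_e\quad(1\le e\le D);\\
\text{cuts:}\quad&\ell_j=1+\frac35s+\frac45\cdot
\frac{t-a_j(z)}{\sqrt{1+\|\nabla a_j\|^2}}\quad(0\le j\le N).
\end{align*}
In the box $|x_e|\le2\rho_e$, no belt is a pivot when $s$ is near zero. Once $s$
is displaced, the belts can be used in alternation, and each use moves $x$
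slightly. Say that the iterate is \emph{moving} if its last step used $\ell_*$,
so that $s=-0.4+o(1)$.

\begin{lemma}\label{steer}
Suppose that all belts are in $W$, the iterate is moving, and both $x$ and a
target $x^*$ lie in the box $|x_e|\le2\rho_e$. As long as (\ref{inv}) holds,
$O(|x-x^*|_\rho)$ steps, each with $\nu\le1$, lead to a moving iterate with
$\|x-x^*\|\le0.01$.
\end{lemma}

\begin{proof}
Suppose $|x_e-x^*_e|>c$ for some $e$. Step with $\ell_{e,\pm}$, taking the sign
of $x^*_e-x_e$, and then with $\ell_*$. Each of the two functions has value
within $2c+o(1)$ of $0.2$ when it is used. So both are pivots, and
$0.75\le\nu\le0.85$. By (\ref{move}), $x_e$ moves toward $x_e^*$ by
$\nu c/\rho_e<c$. Apart from this, $x$ is only shrunk by a factor $1-O(R^{-2})$.
Hence $x$ stays in the box, and $|x-x^*|_\rho$ decreases by at least
$0.75c-O(T^2/R^2)\ge c/2$. Repeat until no such $e$ remains.
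\end{proof}

\subsection{The run}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Let $q_0$ have coordinates $s=-2D-1$ and $x_e=-2e\rho_e/c$ for $1\le e\le D$. Put
$y_0=(q_0,R)$ and $p_0=y_0/\|y_0\|^2$. Given $\eps$, take the largest $b$ with
$\Lambda b^{(3k+10)/2}\le1/(4\eps)$, and choose $R\ge1/(4\eps)$ so that
$\|p_0\|=2\eps$. Let $w^+$ and $w^-$ be two unit vectors with midpoint $p_0$. The
set $S$ consists of $\pm w^+$, $\pm w^-$ and the vectors of all belts, walls and
cuts. Clearly $0\in conv(S)$.

Start at $w^+$. Step 1 may use $w^-$, and this leads to $p_0$. Every $v\in S$ has
$|v^Ty_0|=O(T)$, so $\|p_0-v\|^2=1+O(\eps^2T)<1+\eps$. Thus a composite iterate
begins at $p_0$. It ends only when $\|p\|^2\le0.96\|p_0\|^2$, which (\ref{inv})
excludes. Also $p_0^Ty=1+o(1)$, so $p_0$ is never a pivot.

\emph{Loading the belts.} At $q_0$ the $2D$ functions $\ell_{e,\pm}$ are
negative, and their values differ from one another by at least $2$. Fetch them in
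decreasing order of value. Each step raises $s$ by $O(1)$ and changes $x$ by
$o(1)$. After it, the belts already fetched are at least $1-o(1)$ and the next
one is at most $-1+o(1)$. So the iterate is a witness for $W$, and the next belt
is a strict pivot. At the end, $s=2D+0.4+o(1)$.

Next fetch the walls in the order $e=1,\dots,D$. Each is a strict pivot. Its step
sets $x_e=-\rho_e+o(1)$ and shrinks the other coordinates by a factor $1-o(1)$.
All stored functions remain at least $1-o(1)$, so each step ends at a witness.

Now $t=-T+o(1)$, and hence $\ell_0(q)=1.24-2D+o(1)<0$. Fetch $\ell_0$. Its step
raises $s$ and $t$ by $O(1)$ and changes $z$ by $o(1)$, so it too ends at a
witness. There $\ell_*$ is a strict pivot. Fetch it and step. The iterate is now
moving, and $x$ lies in the box $|x_e|\le2\rho_e$.

\emph{Following the route.} Suppose that the iterate is moving and that the cuts
$\ell_0,\dots,\ell_{l-1}$ have been fetched. Choose $j<l$ with $a_j(z^l)=t^l$, so
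that $\ell_j(0,x^l)=1$. The point
\[
q^*=(0,x^l)-\tfrac23\nabla\ell_j
\]
has $s=-0.4$ and $\ell_j(q^*)=1/3$. By Lemma \ref{steer} we can bring $q$ within
$0.01+o(1)$ of $q^*$. There $\ell_j$ is a pivot. Its step ends within $0.02$ of
$(0,x^l)$, since orthogonal projection does not increase distances.

At $(0,x^l)$ all walls and all stored cuts are at least $1$, and all belts are at
least $0.59$. So the iterate is a witness for $W$, and the algorithm returns to
Step 2. We have
\[
-0.62\le\ell_l(q)\le1-\tfrac45\sqrt2+0.02<-0.11 .
\]
Thus $\ell_l$ is a strict pivot, and we fetch it. Its step moves $q$ by $O(1)$
and gives $s>0.6$. Then $\ell_*$ is a pivot, and a step with it makes the iterate
moving again. Errors do not accumulate from one value of $l$ to the next, because
each target $q^*$ is fixed in advance.

\emph{Counting.} The $D$ wall steps have $\nu=O(T)$, and all other steps have
$\nu=O(1)$. By Lemmas \ref{route} and \ref{steer}, the number of steps is
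\[
O\Big(T^2+\sum_l(T+|x^{l+1}-x^l|_\rho)\Big)=O(NT).
\]
Hence $\|y\|^2$ grows by $O(NT)=o(R^2)$ in all, and (\ref{inv}) holds throughout
by induction. Fix $\Lambda$ large enough for the estimates above. The composite
iterate fetches at least
\[
N=\Theta(b^{3k+4})=\Theta\big(\eps^{-2(3k+4)/(3k+10)}\big)
=\Theta(\eps^{-\beta_m})
\]
pivots.

For $2\le m\le4$ it suffices to work in the plane, where $q=s$ is a scalar. Take
$q_0=0$, $R=1/(2\eps)$ and $T=\lfloor R/\Lambda\rfloor$. In place of the belts,
walls and cuts, use the functions $s+1-2j$ for $j=1,\dots,T$. By (\ref{move}),
the step with the $j$-th function ends at $s=2j+o(1)$. This is a witness at which
the next function is a strict pivot. Since $\|y\|^2$ grows by $O(T)$, one
composite iterate fetches $T=\Omega(1/\eps)$ pivots.
\end{proof}

\begin{remark}
One can also run Steps 2 and 3 from a point of $S$ without ever discarding $W$.
The run then splits into $O(\log(1/\eps))$ phases, so Proposition \ref{phase}
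bounds its total number of fetches by $O(\eps^{-\beta_m-\zeta})$ for every
$m\ge2$. For $m\ge3$, our instance in $\RR^{m-1}$ gives the lower bound
$\Omega(\eps^{-\beta_{m-1}})$. Indeed, take $w^\pm=(p_0,\pm\sqrt{1-\|p_0\|^2})$.
These two vectors have the same inner product with each later iterate as $p_0$
has, so they never become pivots again.
\end{remark}

\section{Improved Complexity via a Rising Threshold}

The belts work because a step overshoots the witness test: it raises $v^Ty$ to
$1$, while later witnesses only need to exceed $1/2$. Removing the overshoot
gives the bound sought in \cite{KZ}. The following variant uses the perceptron
update, and its norm estimate is Novikoff's \cite{Nov}.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 2.} Let $J=\lceil10K_m/\eps\rceil+2$. Choose $v\in S$ and set
$W=\{v\}$, $y=v$, $t=1$, $l=1$. Stop as soon as the point $y/t\in conv(S)$ has
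norm at most $\eps$.

\smallskip
\textbf{Step 1.} While some $v\in W$ has $v^Ty<J+l$, set $y\leftarrow y+v$ and
$t\leftarrow t+1$.

\smallskip
\textbf{Step 2.} Fetch any $v\in S$ with $v^Ty\le0$, add it to $W$, set
$l\leftarrow l+1$, and go to Step 1. If there is none, stop: $y$ is the normal of
a separating hyperplane.}}
\medskip

\begin{thm}
For every Spherical-CHM in $\RR^m$ and every choice of pivots, Algorithm 2 stops
after $O(K_m/\eps)$ fetches and $O(K_m/\eps^3)$ updates.
\end{thm}

\begin{proof}
While $l\le J$, each update raises $\|y\|^2$ by at most $5J$, so
$\|y\|^2\le5Jt$. Before the algorithm stops, $\|y\|>\eps t$. Hence
$\|y\|<5J/\eps$ and $t<5J/\eps^2$.

Suppose that Step 1 is completed $J$ times, with results $y_1,\dots,y_J$. An
update with $v$ in round $j$ brings $y$ closer to every $y_l$ with $l>j$, since
\[
\|y+v-y_l\|^2-\|y-y_l\|^2=1+2v^Ty-2v^Ty_l<1+2(j-l)<0 .
\]
So the sequence is self-contracted. The pivot fetched at $y_l$ shows that
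$\|y_{l+1}-y_l\|\ge J$. Theorem \ref{sc} now gives $(J-1)J\le10K_mJ/\eps$,
contrary to the choice of $J$.
\end{proof}

\section{Concluding Remarks}

We have found the worst-case exponent of the number of pivots fetched by a
composite iterate of the Spherical-TA, in every fixed dimension. It equals one up
to dimension four, is $5/4$ in dimension five, and approaches two with a gap of
about $4/m$. From dimension six on it is also the exponent of the entire run.
Equal weights and a rising threshold reduce the number of fetches to $O(1/\eps)$,
at the price of a larger bound on the number of inner steps.

Several questions remain. For $m\le5$ we have only placed the exponent of the
entire run between $\beta_m$ and $4/3$. We have not controlled the dependence of
the constants on $m$, so the results do not address dimensions that grow with
$1/\eps$. Finally, our difficult instances use the freedom to choose among the
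stored pivots. It would be useful to know whether always taking the deepest
stored pivot lowers the exponent.

\end{document}
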